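\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\ha}{\texttt{HA-SME}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Exact Continuous-Time Models of SGD with Gaussian Noise\\ Exist Only on Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian-Aware Stochastic Modified Equation (\ha) of Li, Shen, Zhang and He reproduces the law of Stochastic Gradient Descent (SGD) exactly when the objective is quadratic, the noise is Gaussian and the stepsize is small. We ask whether a better continuous-time model could be exact on other objectives, and we prove that none can. For additive nondegenerate Gaussian noise and a single fixed stepsize, every time-homogeneous Markov process that matches one step of SGD from all initial points is an Ornstein--Uhlenbeck process, so the objective is quadratic. The process is only assumed to satisfy a weak continuity bound; in particular, it may jump. For a quadratic with distinct eigenvalues, \ha{} is then the only possible exact model, and one exists precisely when the coefficients of \ha{} are real and its diffusion matrix is positive semi-definite. We also determine the exact bound on the condition number $\kappa$ of the noise that guarantees this positivity. It does not depend on the dimension $d$, and it improves the admissible product of stepsize and curvature from about $1/(2\sqrt d\,\kappa)$ to the asymptotically optimal $\tanh\sqrt{12/\kappa}$.
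\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $f:\R^d\to\R$ be a smooth objective. With a constant stepsize $\eta>0$ and Gaussian gradient noise, Stochastic Gradient Descent (SGD) is the Markov chain
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\eta\big(\nabla f(x_k)+\xi_k\big),\qquad \xi_k\sim\cN(0,\Sigma)\ \text{independent}.
\end{equation}
The same recursion is the Euler--Maruyama scheme for Langevin dynamics. It is often studied by replacing it with a stochastic differential equation (SDE), for which exit times and invariant laws are easier to compute. The usual justification is a weak error bound as $\eta\to0$ \citep{li2017}. Such a bound says little about a fixed stepsize or about rare events.

\paragraph{Exact recovery and its known limits.}
\citet{li2024} sum the Hessian terms of a backward error expansion and obtain the Hessian-Aware Stochastic Modified Equation (\ha). On a quadratic, \ha{} has no error at all: its law at time $k\eta$ is the law of $x_k$. For a general positive definite $\Sigma$ with condition number $\kappa$, they establish this under the restriction
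\begin{equation}\label{eq:old}
\eta\|\nabla^2 f\|\le\min\Big\{1-\sqrt{1-1/(\sqrt d\,\kappa)},\ 1-\sqrt2/2\Big\},
\end{equation}
which makes the diffusion matrix positive semi-definite. They also give a quadratic and a singular $\Sigma$ that no Ornstein--Uhlenbeck (OU) process can match.

\ha{} discards the third and higher derivatives of $f$, and the counterexample concerns only linear SDEs. One may therefore hope to restore exactness with more elaborate coefficients, or with the L\'evy noise that \citet{li2024} propose for future study. This leads to the following question.
\begin{quote}\emph{For which objectives does SGD have an exact continuous-time model, and can this model be anything other than \ha?}\end{quote}

\paragraph{Our contributions.}
We answer the question in a class of time-homogeneous Markov processes that contains all L\'evy-driven SDEs with measurable coefficients of linear growth.
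\begin{itemize}
\item \textbf{Rigidity of exact models.} A process in this class whose transition kernel at one time is $\cN(T(x),S)$, with $T$ Lipschitz and of range with nonempty interior, is an OU process (Theorem~\ref{thm:main}). Hence SGD has an exact model only if $f$ is quadratic. The stepsize need not be small, and the gradient descent map need not be injective or surjective.
\item \textbf{Uniqueness of \ha.} On a quadratic with distinct eigenvalues, either \ha{} is a real SDE and is the only exact model, or there is no exact model (Theorem~\ref{thm:class}). For elliptic SDE models, a state-dependent Gaussian covariance creates no further examples (Proposition~\ref{prop:state}).
\item \textbf{A sharp existence threshold.} For each Hessian and stepsize, we find the largest $\kappa$ for which the diffusion matrix of \ha{} is always positive semi-definite (Theorem~\ref{thm:threshold}). As a consequence, \eqref{eq:old} can be replaced by $\eta\|\nabla^2f\|\le\tanh\sqrt{12/\kappa}$, and $12$ is the best constant. This part applies to non-quadratic objectives as well.
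\end{itemize}

\subsection{Related Work}

\paragraph{Modified equations.}
\citet{shardlow2006} and \citet{zygalakis2011} construct modified SDEs for numerical schemes and discuss obstructions at higher order. The latter also derives, for linear problems, an SDE that the scheme solves exactly in law. \citet{debussche2012} reach all orders by using modified Kolmogorov operators, which need not generate a process. For SGD, \citet{li2017} introduce stochastic modified equations, and \citet{li2024} extend the principal flow of \citet{rosca2023} to \ha. Recently, \citet{ignashin2026} compare SGD with Langevin models by expanding its master equation. The obstructions for nonlinear problems in these works come from matching powers of $\eta$. They do not exclude an exact model at a given stepsize, and they do not treat jumps.

\paragraph{The embedding problem.}
Whether a Markov kernel belongs to a continuous-time semigroup is a classical question, mostly studied on finite state spaces \citep{kingman1962,casanellas2023}. Linear Gaussian models are treated by \citet{hansen1983}, who show the role of positivity of the implied diffusion matrix, and by \citet{ferretti2022}. For nonlinear models, \citet{hansen1995} exploit the commutation of the generator with the transition operator, \citet{florens1998} test embeddability in a reversible process, and \citet{ait2002} uses total positivity to detect scalar diffusions. Our proof also starts from commutation, but neither commutation nor total positivity can settle our question (Remark~\ref{rem:tests}). Theorem~\ref{thm:main} is similar in spirit to the theorem of \citet{cramer1936} that the convolution factors of a Gaussian law are Gaussian. We know of no earlier result of this kind for nonlinear Gaussian kernels.

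\paragraph{Positivity of matrix products.}
\citet{strang1962} found the sharp bound on condition numbers under which $MN+NM\succeq0$ for positive definite $M,N$. Theorem~\ref{thm:threshold} is a finite-time counterpart of that result and recovers it in a limit.

\subsection{Paper Structure}
Section~\ref{sec:prelim} recalls \ha{} and defines the class of models. Section~\ref{sec:exact} classifies the exact models and outlines the argument. Section~\ref{sec:threshold} gives the existence threshold, and Section~\ref{sec:conclusion} lists open problems. All proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}
We write $|x|$ for the Euclidean norm, $\br{x}=1+|x|$, $\|M\|$ for the operator norm, and $\odot$ for the entrywise product of matrices. The standard Gaussian density on $\R^d$ is $\gamma$. A kernel $P$ acts on functions by $Pu$ and on measures by $\mu P$, and $\mu(u)=\int u\,d\mu$. A measure that has a density is identified with it, and $\|\cdot\|_1,\|\cdot\|_\infty$ are the Lebesgue norms. Finally,
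\[
\varphi(s)=\int_0^1e^{ts}\,dt=\frac{e^s-1}{s}.
\]

\subsection{Hessian-Aware Stochastic Modified Equation}
At a point $x$, write $\nabla^2f(x)=U\diag(\lambda_i)U^\top$ with $U$ orthogonal and $\lambda_1\le\dots\le\lambda_d$. Suppose that $\eta\lambda_d<1$, and put $\beta_i=\log(1-\eta\lambda_i)$. In this notation, \ha{} \citep[Section~4]{li2024} is
\begin{equation}\label{eq:hasme}
dX_t=-U\diag\big(1/\varphi(\beta_i)\big)U^\top\nabla f(X_t)\,dt+\cD^{1/2}\,dW_t,
\qquad
[U^\top\cD U]_{ij}=\frac{\eta\,[U^\top\Sigma U]_{ij}}{\varphi(\beta_i+\beta_j)},
\end{equation}
with $U$, $\beta_i$ and $\cD$ evaluated at $X_t$. It is a real SDE only if $\cD\succeq0$. Throughout this paper, processes take values in $\R^d$.

\subsection{Markov Models}

\begin{definition}[Exact Markov model]\label{def:model}
A \emph{Markov model} is a family $(P_t)_{t\ge0}$ of probability kernels on $\R^d$ with $P_0=I$ and $P_sP_t=P_{s+t}$ such that, for some $C_0<\infty$ and $\alpha\in(0,1]$,
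\begin{equation}\label{eq:M}
\int\min\Big\{1,\frac{|z-x|}{\br{x}}\Big\}\,P_t(x,dz)\le C_0t^\alpha\qquad\text{for all }x\in\R^d,\ t\ge0.
\end{equation}
It is \emph{exact} for SGD if, for every $x$, $P_\eta(x,\cdot)$ is the law of $x_1$ given $x_0=x$.
\end{definition}

Condition \eqref{eq:M} is a quantitative form of continuity in probability. It requires no generator, ellipticity, moments or Feller property. It holds for every Markov solution of $dX_t=\sigma(X_{t-})\,dZ_t$, where $\sigma$ is measurable with $\|\sigma(x)\|\le C\br{x}$ and $Z$ is any L\'evy process (Lemma~\ref{lem:levy}). The coordinates of $Z$ may include time, Brownian motions and stable processes.

An \emph{OU process} is a solution of $dX_t=(BX_t+b_0)\,dt+a^{1/2}dW_t$ with constant real $B$, $b_0$ and $a\succeq0$. We do not require $B$ to be stable.

\section{Classification of Exact Models of SGD}
\label{sec:exact}

We first state a result on Gaussian kernels, which does not use any gradient structure, and then apply it to SGD.

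\subsection{Rigidity of Gaussian Transition Kernels}

\begin{theorem}\label{thm:main}
Let $\eta>0$ and $S\succ0$, and let $T:\R^d\to\R^d$ be a Lipschitz map whose range has nonempty interior. Suppose that a Markov model satisfies
\[
P_\eta(x,\cdot)=\cN(T(x),S)\qquad\text{for all }x\in\R^d.
\]
Then $(P_t)_{t\ge0}$ is the transition semigroup of an OU process. In particular, $T(x)=e^{\eta B}x+T(0)$ for a real matrix $B$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, starts the model from $\cN(y,S)$ and studies its density $g_t(y,z)$. It has three steps.
\begin{enumerate}
\item \emph{Regularity in time.} Since $P_t$ commutes with $P_\eta$, the density $g_t(y,\cdot)$ has almost no high frequencies. Together with \eqref{eq:M}, this makes its time differences of high order very small.
\item \emph{Absence of jumps.} We can therefore extrapolate in time, and bound the tails just after time $\eta$ by the tails just before it. The latter are controlled by the Gaussian tail at time $\eta$. A jump of $T(X_t)$ would make the tails just after time $\eta$ exponentially heavier, so there is none.
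\item \emph{Polynomial structure.} It follows that $q=\partial_t\log g_t|_{t=0}$ is quadratic in $z$. A log-convexity argument shows that it is also quadratic in $y$. This yields a generator with polynomial coefficients, which we then identify.
\end{enumerate}

\begin{remark}[Why the usual tests do not suffice]\label{rem:tests}
SGD run on a Poisson clock is a Markov model, and it commutes with the SGD kernel for every $f$. Commutation alone therefore gives no restriction on the objective. Likewise, if $d=1$ and $\eta f''<1$, the SGD kernel is strictly totally positive of all orders, like the kernel of a regular scalar diffusion. Theorem~\ref{thm:main} shows that it is still not embeddable unless $f$ is quadratic.
\end{remark}

\subsection{\ha{} as the Only Exact Model}

\begin{assumption}\label{ass:main}
The objective is $C^2$ with bounded Hessian, $\Sigma\succ0$, and $I-\eta\nabla^2f(x)$ is invertible for at least one $x$.
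\end{assumption}

For a given $f$, the last requirement excludes at most $d$ stepsizes.

\begin{theorem}\label{thm:class}
Under Assumption~\ref{ass:main}, the following hold for SGD \eqref{eq:sgd}.
\begin{enumerate}
\item If an exact Markov model exists, then $f$ is a polynomial of degree at most two and the model is an OU process.
\item Suppose that $\nabla^2f$ is constant. If $\eta\lambda_d<1$ and $\cD\succeq0$, then \ha{} is exact.
\item Suppose that $\nabla^2f$ is constant with distinct eigenvalues. If an exact Markov model exists, then $\eta\lambda_d<1$, $\cD\succeq0$, and the model is \ha.
\end{enumerate}
\end{theorem}

The second statement is the computation of \citet[Section~6]{li2024}, and we include it to complete the classification. Distinct eigenvalues are needed for uniqueness: if $\nabla^2f$ and $\Sigma$ are multiples of the identity and $d\ge2$, one may add a rotation of period $\eta$ to the drift.

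\begin{remark}[Role of the Markov property]
The interpolation $dX_t=-\nabla f(X_{\eta\lfloor t/\eta\rfloor})\,dt+\sqrt{\eta\Sigma}\,dW_t$ matches SGD for every $f$. It uses a clock and remembers the last iterate. Theorem~\ref{thm:class} says that some extra information of this kind is unavoidable beyond quadratics.
\end{remark}

\subsection{State-Dependent Noise}
One might try to compensate a non-quadratic objective with a varying covariance. For elliptic SDE models this is impossible.

\begin{proposition}\label{prop:state}
Let $f\in C^3$, and replace the noise in \eqref{eq:sgd} by $\cN(0,\Sigma(x_k))$, where $\Sigma\in C^2$ is positive definite everywhere. Suppose that a Markov solution of $dX_t=b(X_t)\,dt+a(X_t)^{1/2}dW_t$ is exact, where $b$ is continuous with linear growth, and $a$ is continuous, bounded and positive definite everywhere. Then $\Sigma$ is constant. Under Assumption~\ref{ass:main}, $f$ is therefore quadratic.
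\end{proposition}

\section{Sharp Existence Threshold for \ha}
\label{sec:threshold}

By Theorem~\ref{thm:class}, the condition $\cD\succeq0$ decides whether SGD on a generic quadratic has any exact model. For a general objective, the same condition decides whether \ha{} is defined at a given point. We now determine how ill-conditioned the noise may be before it fails.

\begin{theorem}\label{thm:threshold}
Let $d\ge2$ and $\kappa\ge1$. Fix a Hessian and a stepsize with $\eta\lambda_d<1$, and put
\[
\rho=\frac{\varphi(\beta_1+\beta_d)}{\sqrt{\varphi(2\beta_1)\varphi(2\beta_d)}}\in(0,1].
\]
Then $\cD\succeq0$ for every $\Sigma\succ0$ of condition number at most $\kappa$ if and only if
\begin{equation}\label{eq:threshold}
\frac{\kappa-1}{\kappa+1}\le\rho.
\end{equation}
If the inequality is strict, then $\cD\succ0$ for all such $\Sigma$.
\end{theorem}

The number $\rho$ is the cosine of the angle between $e^{\beta_1t}$ and $e^{\beta_dt}$ in $L^2[0,1]$. It involves only the extreme eigenvalues of the Hessian, so the worst case is two-dimensional.

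\begin{corollary}\label{cor:step}
If $\Sigma\succ0$ has condition number at most $\kappa$ and
\[
\eta\|\nabla^2f(x)\|\le\tanh\sqrt{12/\kappa},
\]
then $\cD(x)\succ0$. In every dimension $d\ge2$, the statement is false for large $\kappa$ if $12$ is replaced by a larger constant.
\end{corollary}

For $d=10^6$ and $\kappa=100$, condition \eqref{eq:old} allows $\eta\|\nabla^2f\|$ up to about $5\times10^{-6}$. Corollary~\ref{cor:step} allows about $0.33$.

\begin{remark}[Hard instances]
Let $d\ge2$ and let $f$ be a quadratic with distinct eigenvalues. Then $\rho<1$ at every stepsize with $\eta\lambda_d<1$. By Theorems~\ref{thm:class} and~\ref{thm:threshold}, there is a positive definite $\Sigma$ for which no Markov model is exact. The obstruction found by \citet{li2024} thus persists for nondegenerate noise and for nonlinear models with jumps.
\end{remark}

\begin{remark}[Relation to Jordan products]
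If $\beta_1,\beta_d\to-\infty$ with $\beta_d/\beta_1=\kappa'$, then $\rho\to2\sqrt{\kappa'}/(1+\kappa')$. In this limit \eqref{eq:threshold} becomes $(\sqrt\kappa-1)(\sqrt{\kappa'}-1)\le2$, the criterion of \citet{strang1962}.
\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

With additive Gaussian noise, an exact continuous-time Markov model of SGD forces the objective to be quadratic, and for distinct eigenvalues it forces the model to be \ha. The existence of \ha{} is governed by a sharp, dimension-free bound on the conditioning of the noise.

Our results do not cover non-Gaussian gradient noise or models that violate \eqref{eq:M}, and they treat state-dependent covariances only for elliptic SDEs. These cases remain open. It would also be useful to have a stable form of Theorem~\ref{thm:main}, which would bound the distance of $f$ from a quadratic by the error of the best Markov model.

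\appendix

\section{Rigidity of Gaussian Transition Kernels}
\label{app:main}

Condition \eqref{eq:M} is preserved, with a different $C_0$, by invertible linear maps of space and by rescaling time. We therefore assume that $\eta=1$ and $S=I$. Fix a closed ball with center $y_*$ and radius $r_*>0$ inside $T(\R^d)$. The constants $C,c>0$ may change from line to line and depend on $d,T,C_0,\alpha$.

Extend $\gamma$ holomorphically to $\mathbb C^d$, so that $|\gamma(x-y)|=e^{|\Im y|^2/2}\gamma(x-\Re y)$ for real $x$. For $y\in\mathbb C^d$, define
\[
\mu_t^y=e^{-|\Im y|^2/2}\int\gamma(x-y)P_t(x,\cdot)\,dx .
\]
For real $y$, this is the law at time $t$ of the model started from $\cN(y,I)$. In general $|\mu_t^y|\le\mu_t^{\Re y}$. Since $P_1(x,\cdot)=\mu_0^{T(x)}$, the semigroup property gives
\begin{equation}\label{eq:commute}
\mu_{t+s}^{T(x)}=P_{1+t+s}(x,\cdot)=\int P_t(x,dx')\,\mu_s^{T(x')}.
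\end{equation}
Put $\Delta_\delta=P_\delta-I$. If $|v|\le1$ and $v$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, then \eqref{eq:M} gives
\begin{equation}\label{eq:lip}
|\Delta_\delta v(x)|\le2C_0\Lambda\br{x}\delta^\alpha .
\end{equation}

\subsection{Regularity in Time}

\begin{lemma}\label{lem:local}
Let $0\le t\le3$.
\begin{enumerate}
\item For $y\in\R^d$ and $R\ge0$, we have $\mu_t^y(|z|>R)\le C\exp(C|y|^2-cR^2)$. In particular, the $p$-th absolute moment of $\mu_t^y$ is at most $C_p\br{y}^p$.
\item For $y\in\mathbb C^d$ and $k\in\R^d$, we have $\big|\int e^{ik\cdot z}\mu_t^y(dz)\big|\le\exp(C\br{y}^4-|k|^2/8)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $J$ with $2C_0(3/J)^\alpha\le1/2$. By \eqref{eq:M} and Markov's inequality, $P_s(x,\{\br{z}\ge\br{x}/2\})\ge1/2$ for $s\le3/J$. Iterating $J$ times gives $P_{3-t}(x,\{\br{z}\ge2^{-J}\br{x}\})\ge2^{-J}$. Hence
\[
\mu_t^y(|z|>R)\le2^J\mu_3^y(\br{z}>2^{-J}R).
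\]
As $T$ is Lipschitz, $\mu_3^y=\mu_0^yP_1^3$ is the law of a vector of norm at most $C(\br{y}+|\zeta_0|+\dots+|\zeta_3|)$, where the $\zeta_j$ are standard Gaussian. This proves the first claim.

For the second, let $F(y)=\iint\gamma(x-y)e^{ik\cdot z}P_t(x,dz)\,dx$. This function is entire, and $|F(y)|\le e^{|\Im y|^2/2}$. By \eqref{eq:commute} with $s=0$, we have $|F|\le e^{-|k|^2/2}$ on $T(\R^d)$. Write a real $y$ as $y_*+r_*\zeta v$, with $|v|=1$ and $0\le\zeta\le C\br{y}$. Lemma~\ref{lem:circles}, applied to $\zeta'\mapsto F(y_*+r_*\zeta'v)$, gives
\[
|F(y)|\le\exp(C\br{y}^4-|k|^2/4),\qquad y\in\R^d.
\]
For complex $y$, apply Lemma~\ref{lem:circles} again, to $\zeta\mapsto F(\Re y+\zeta\,\Im y)$ at $\zeta=i$.
\end{proof}

By Fourier inversion, $\mu_t^y$ has a density $g_t(y,z)$. Dominated convergence shows that it is continuous in $(y,z)$. It is also continuous in $t$, by \eqref{eq:lip} and the first moment bound.

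\begin{lemma}\label{lem:diff}
There is $N_0$ with the following property. Let $N\ge N_0$, let $y\in\mathbb C^d$ with $|y|\le N$, and let $\delta>0$ satisfy $\theta:=N^7\delta^\alpha\le1$. For every integer $n\ge0$ and every $t\ge0$ with $t+n\delta\le3$,
\[
\|\mu_t^y\Delta_\delta^n\|_1\le\theta^n+2^ne^{-N^5},\qquad
\|\mu_t^y\Delta_\delta^n\|_\infty\le CN^{3d}\big(\theta^n+2^ne^{-N^5}\big).
\]
\end{lemma}

\begin{proof}
Take an even Schwartz function $\chi$ whose Fourier transform equals $1$ on the unit ball, and put $\chi_N(x)=N^{3d}\chi(N^3x)$. For $s\le3$, let $e_s=\mu_s^y-\mu_s^y*\chi_N$. For large $N$, Lemma~\ref{lem:local} gives
\[
\|e_s\|_\infty\le e^{-cN^6},\qquad \int|z|\,|e_s(z)|\,dz\le CN,\qquad |\mu_s^y|(|z|>N^3)\le e^{-cN^6}.
\]
Thus $\|e_s\|_1\le CR^de^{-cN^6}+CN/R$ for all $R>0$. Taking $R=e^{cN^6/(2d)}$ and then decreasing $c$, we also get $\|e_s\|_1\le e^{-cN^6}$.

Let $\sigma_j=\mu_t^y\Delta_\delta^j$ for $j\le n$. It is a linear combination of measures $\mu_s^y$ with $s\le3$, and the absolute values of the coefficients sum to $2^j$. For measurable $u$ with $|u|\le1$, the function $v=u*\chi_N$ is bounded by $C$ and is $CN^3$-Lipschitz. By \eqref{eq:lip}, $|\Delta_\delta v|\le CN^6\delta^\alpha$ on $\{|x|\le N^3\}$. For $j<n$ we obtain
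\[
|\sigma_{j+1}(u)|\le|\sigma_j(\Delta_\delta v)|+2^{j+1}e^{-cN^6}
\le CN^6\delta^\alpha\|\sigma_j\|_1+C2^je^{-cN^6}.
\]
For large $N$, this gives $\|\sigma_{j+1}\|_1\le\theta\|\sigma_j\|_1+2^je^{-N^5}$. The first estimate follows from $\|\sigma_0\|_1\le1$. The second follows from $\|\sigma_n\|_\infty\le\|\chi_N\|_\infty\|\sigma_n\|_1+2^ne^{-cN^6}$.
\end{proof}

\begin{lemma}\label{lem:deriv}
There are $m\ge1$ and a continuous function $\dot g$ such that, for all $y,z\in\R^d$ and $0\le t\le1$,
\[
|\dot g(y,z)|\le C\br{y}^m,\qquad|g_t(y,z)-\gamma(z-y)-t\,\dot g(y,z)|\le C\br{y}^mt^2 .
\]
\end{lemma}

\begin{proof}
For $h\in C[0,1]$, let $\omega_j(\delta)$ be the supremum of the absolute $j$-th differences of $h$ with step at most $\delta$. We use two classical facts \citep[Chapter~2, Sections~8 and~9]{devore1993}. The first is Marchaud's inequality: for $1\le j<n$,
\[
\omega_j(\delta)\le C_n\delta^j\Big(\|h\|_\infty+\int_\delta^1s^{-j-1}\omega_n(s)\,ds\Big).
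\]
The second is that $\omega_2(\delta)\le M\delta^2$ for all $\delta$ implies that $h$ has an $M$-Lipschitz derivative.

Let $h(t)=g_t(y,z)$, and fix an integer $n\ge2(d+3)/\alpha$. The bound on zeroth differences in Lemma~\ref{lem:diff}, with $N=N_0\br{y}$, gives $\|h\|_\infty\le C\br{y}^{3d}$. If $\delta\le(N_0\br{y})^{-14/\alpha}$, we apply that lemma with $N=\delta^{-\alpha/14}$ and $\theta=\delta^{\alpha/2}$. It bounds the $n$-th differences of step $\delta$ by
\[
C\delta^{-d}\big(\delta^{n\alpha/2}+2^ne^{-N^5}\big)\le C\delta^3.
\]
For larger $\delta$, they are at most $2^n\|h\|_\infty$. Therefore $\omega_n(\delta)\le C\br{y}^m\delta^3$ with $m=3d+42/\alpha$. Marchaud's inequality gives $\omega_j(\delta)\le C\br{y}^m\delta^j$ for $j=1,2$, and both estimates follow with $\dot g=h'(0)$. Finally, $\dot g$ is continuous because it is a locally uniform limit of continuous functions.
\end{proof}

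\subsection{Absence of Jumps}

In the next lemma, constants may also depend on $x_0$.

\begin{lemma}\label{lem:nojump}
Fix $x_0\in\R^d$ and put $y_0=T(x_0)$. For an integer $\ell$, let $\delta=\ell^{-44/\alpha}$ and $\nu=\cN(x_0,(1+\ell^6)^{-1}I)$. Draw $X_0\sim\nu$ and then $X_\delta\sim P_\delta(X_0,\cdot)$. As $\ell\to\infty$,
\[
\Prob\big(|T(X_\delta)-y_0|>\ell^{-1/2}\big)=o(\delta).
\]
\end{lemma}

\begin{proof}
We take $\ell$ large throughout.

\emph{Step 1: extrapolation across time one.}
Let $V\sim\cN(0,\ell^6I)$. The measure $\mu_0^{x_0+iV}$ has density $\gamma(x-x_0)e^{iV\cdot(x-x_0)}$, so
\[
\nu=(1+\ell^6)^{d/2}\,\E\,\mu_0^{x_0+iV}.
\]
Apply Lemma~\ref{lem:diff} with $N=\ell^5$ and $n=\ell^3$, for which $\theta=\ell^{-9}=n^{-3}$. The event $|x_0+iV|>N$ has probability at most $e^{-c\ell^4}$, and on it we use the trivial bound $2^n$. For $t+n\delta\le3$, this gives
\[
\|\nu P_t\Delta_\delta^n\|_1\le\varepsilon:=C\ell^{3d}\big(n^{-3n}+2^ne^{-c\ell^4}\big).
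\]
Since $n\log n=o(\ell^4)$, we have $(2n+1)n^{2n}\varepsilon\le e^{-\ell^3}$. Let $Q$ be a Borel set. Lemma~\ref{lem:extrap}, applied to $h_j=\nu P_{1+(j+1-n^2)\delta}(Q)$, yields
\begin{equation}\label{eq:extrap}
\nu P_{1+\delta}(Q)\le2\sum_{j=1}^n\nu P_{1-(j^2-1)\delta}(Q)+e^{-\ell^3}.
\end{equation}
All times on the right lie in $[0,1]$.

\emph{Step 2: an upper bound on the tail.}
Let $v$ be one of the $2d$ signed coordinate vectors. Let $Q$ and $Q'$ be the closed balls with center $y_0+\ell v$ and radii $1/\ell$ and $2/\ell$. For $x\in Q$ and $s\le n^2\delta$, condition \eqref{eq:M} gives
\[
P_s(x,\R^d\setminus Q')\le C_0\ell\br{x}s^\alpha\le C\ell^{2+6-44}\le1/2.
\]
Hence $\nu P_{1-s}(Q)\le2\nu P_1(Q')$.

If $|x-x_0|\le1/\ell$, then $Q'$ is at distance at least $\ell-C/\ell$ from $T(x)$, so $P_1(x,Q')\le C\ell^{-d}e^{-\ell^2/2}$. The remaining $x$ have $\nu$-measure at most $e^{-c\ell^4}$. From \eqref{eq:extrap} we conclude that
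\begin{equation}\label{eq:upper}
\nu P_{1+\delta}(Q)\le C\ell^{3-d}e^{-\ell^2/2}.
\end{equation}

\emph{Step 3: a lower bound on the tail.}
Put $H=T(X_\delta)-y_0$, and consider the event
\[
E_v=\big\{\ell^{-1/2}<|H|\le\ell/\sqrt d,\quad v\cdot H\ge|H|/\sqrt d\,\big\}.
\]
On $E_v$ we have $|\ell v-H|^2\le\ell^2-\ell|H|/\sqrt d\le\ell^2-\sqrt{\ell/d}$. Therefore $|z-T(X_\delta)|^2\le\ell^2-\sqrt{\ell/d}+3$ for all $z\in Q$. Using $P_{1+\delta}=P_\delta P_1$, we find
\[
\nu P_{1+\delta}(Q)=\E\int_Q\gamma(z-T(X_\delta))\,dz\ge c\,\ell^{-d}e^{-\ell^2/2+\sqrt{\ell/d}/2}\,\Prob(E_v).
\]
Comparison with \eqref{eq:upper} gives $\Prob(E_v)\le C\ell^3e^{-\sqrt{\ell/d}/2}$.

The $2d$ events $E_v$ cover $\{\ell^{-1/2}<|H|\le\ell/\sqrt d\}$. Moreover $\nu\le C\ell^{3d}\mu_0^{x_0}$, so Lemma~\ref{lem:local} gives $\Prob(|H|>\ell/\sqrt d)\le C\ell^{3d}e^{-c\ell^2}$. Both bounds decay faster than any power of $\ell$.
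\end{proof}

\subsection{Polynomial Structure}

For $y,z\in\R^d$, define
\[
q_t(y,z)=\frac1t\Big(\frac{g_t(y,z)}{\gamma(z-y)}-1\Big),\qquad q(y,z)=\frac{\dot g(y,z)}{\gamma(z-y)}.
\]
By Lemma~\ref{lem:deriv}, $q_t\to q$ locally uniformly as $t\to0$. Write $D_{y,h}$ and $D_{z,h}$ for the forward differences with step $h\in\R^d$ in $y$ and in $z$. We use Fr\'echet's characterization of polynomials: a continuous function whose third differences vanish for every step is a polynomial of degree at most two.

\begin{lemma}\label{lem:poly}
The function $q$ is a polynomial of degree at most two in $y$ and at most two in $z$. Moreover, $\nabla_y^2q\succeq0$.
\end{lemma}

\begin{proof}
\emph{Step 1: $q(y_0,\cdot)$ is quadratic for $y_0=T(x_0)$.}
Use the variables of Lemma~\ref{lem:nojump}, and put $Y=T(X_0)$, $Y'=T(X_\delta)$ and $E=\{|X_0-x_0|\le1/\ell\}$. Then $\Phi_\ell(z):=\E[\mathbf 1_E\,q_\delta(Y,z)]$ converges to $q(y_0,z)$ for every $z$. By \eqref{eq:commute}, $g_\delta(Y,z)=\E[\gamma(z-Y')\mid X_0]$. It follows that, for $j\ge1$,
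\[
D_{z,h}^j\Phi_\ell(z)=\frac1\delta\,\E\Big[\mathbf 1_E\,\frac{\gamma(z-Y')}{\gamma(z-Y)}\big(e^{h\cdot(Y'-Y)}-1\big)^j\Big].
\]
Fix $z$ and $h$, and take $j=3$. The integrand is bounded uniformly in $\ell$, because it is a linear combination of the ratios $\gamma(z+rh-Y')/\gamma(z+rh-Y)$, $0\le r\le3$, and $Y$ is bounded on $E$. By Lemma~\ref{lem:nojump}, the event $|Y'-y_0|>\ell^{-1/2}$ contributes $o(1)$. On the rest of $E$, we have $|e^{h\cdot(Y'-Y)}-1|=O(\ell^{-1/2})$. Hence
\[
|D_{z,h}^3\Phi_\ell(z)|\le O(\ell^{-1/2})\,D_{z,h}^2\Phi_\ell(z)+o(1).
\]
The second difference converges, so $D_{z,h}^3q(y_0,z)=0$.

\emph{Step 2: second differences in $y$ are log-convex and analytic.}
Let $\mathcal C$ be the class of convex functions $w:\R^d\to[0,\infty)$ that satisfy
\begin{equation}\label{eq:logconvex}
w(y+v)^2\le w(y)\,w(y+2v)\qquad\text{for all }y,v\in\R^d
\end{equation}
and have an entire extension with $|w(y)|\le w(\Re y)$. This class contains every everywhere finite Laplace transform of a positive measure. It is closed under finite pointwise limits on $\R^d$. Indeed, a bound at the vertices of a cube bounds a convex function on the cube, so the extensions are locally uniformly bounded and Montel's theorem applies.

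Fix $z$ and $h$. For bounded $u\ge0$,
\[
D_{y,h}^2\,\frac{\mu_t^y(u)}{\gamma(z-y)}=\int e^{y\cdot(x-z)}\big(e^{h\cdot(x-z)}-1\big)^2e^{(|z|^2-|x|^2)/2}P_tu(x)\,dx ,
\]
and this function of $y$ belongs to $\mathcal C$. Let $u$ run through an approximate identity at $z$, divide by $t$, and let $t\to0$. We obtain $D_{y,h}^2q(\cdot,z)\in\mathcal C$.

\emph{Step 3: $q(y,\cdot)$ is quadratic for every $y$.}
Fix $z$ and $h'$, and let $\phi(y)=D_{z,h'}^3q(y,z)$. By Step~1, $\phi$ vanishes for $|y-y_*|\le r_*$. Let $|h|\le r_*/4$. The function $D_{y,h}^2\phi$ vanishes near $y_*$ and is real analytic by Step~2, so it vanishes everywhere. Thus $j\mapsto\phi(y_*+jh)$ is affine on the integers, and it is zero at $j=0,1$. Every point of $\R^d$ has the form $y_*+jh$ for some such $h$, so $\phi=0$.

\emph{Step 4: $q(\cdot,z)$ is quadratic for every $z$.}
By Lemma~\ref{lem:deriv}, $|q(y,z)|\le C\br{y}^m$ when $|z-y|\le1$. Since $q(y,\cdot)$ is quadratic, $|q(y,z)|\le C\br{y}^m\br{z-y}^2$ for all $y,z$. Hence $w=D_{y,h}^2q(\cdot,z)$ has polynomial growth. If $w(y+v)>w(y)$ for some $y$ and $v$, then \eqref{eq:logconvex} gives $w(y)>0$ and
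\[
w(y+jv)\ge w(y)\big(w(y+v)/w(y)\big)^j\qquad(j\ge1),
\]
which contradicts polynomial growth. So $w$ is a nonnegative constant for each $h$, and $q(\cdot,z)$ is a convex polynomial of degree at most two. Interpolation on a finite grid shows that $q$ is jointly polynomial.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: a forward equation.}
Write $q(y,z)=\sum_{|J|\le2}p_J(z)y^J$, where $J$ is a multi-index. Define
\[
\cL u=\sum_{|J|\le2}(z-\nabla)^J(p_Ju)=\tfrac12\tr(a\nabla^2u)+b\cdot\nabla u+c_0u .
\]
The coefficients $a,b,c_0$ are polynomials in $z$, and $a=\nabla_y^2q\succeq0$ has degree at most two. Since $y_j\gamma(z-y)=(z_j+\partial_{z_j})\gamma(z-y)$, integration by parts gives $\int u(z)\dot g(y,z)\,dz=\mu_0^y(\cL u)$ for $u\in C_c^\infty$. By Lemma~\ref{lem:deriv},
\[
|\mu_s^y(u)-\mu_0^y(u)-s\mu_0^y(\cL u)|\le C_u\br{y}^ms^2.
\]
Insert this estimate into \eqref{eq:commute}. For $y=T(x)$ and $s,t\le1$, we get
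\[
|\mu_{t+s}^y(u)-\mu_t^y(u)-s\mu_t^y(\cL u)|\le C_us^2\int\br{T(x')}^mP_t(x,dx')\le C_us^2\int\br{z}^m\mu_t^y(dz).
\]
The last inequality is Jensen's, and the last integral is bounded in $t$ by Lemma~\ref{lem:local}. Summing over finer and finer partitions gives
\begin{equation}\label{eq:forward}
\mu_t^y(u)=\mu_0^y(u)+\int_0^t\mu_s^y(\cL u)\,ds,\qquad0\le t\le1.
\end{equation}
Both sides are Gaussian convolutions of bounded functions, and so are real analytic in $y$. Hence \eqref{eq:forward} holds for all $y\in\R^d$. By a cutoff argument and Lemma~\ref{lem:local}, it extends to all polynomials $u$, and the moments of $\mu_t^y$ are continuous in $t$.

Convolution with $\gamma$ is injective on continuous functions of polynomial growth, because the Fourier transform of $\gamma$ has no zeros. Taking $u=1$ in \eqref{eq:forward} and differentiating at $t=0$ gives $c_0*\gamma=0$. Thus $c_0=0$.

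\emph{Step 2: the drift is affine.}
Suppose that $b$ has degree $p\ge2$. Choose $v$ at which its leading homogeneous part $b^{(p)}$ is nonzero, and put $y=Rv$ and $t=R^{1-p}$. Applied to the coordinate functions, \eqref{eq:forward} reads
\[
\int\frac zR\,\mu_t^y(dz)-v=\frac1t\int_0^tR^{-p}\mu_s^y(b)\,ds .
\]
Let $R\to\infty$. By \eqref{eq:M}, $z/R\to v$ in probability under $\mu_s^y$, uniformly in $s\le t$. By Lemma~\ref{lem:local}, all moments of $z/R$ stay bounded. The left side therefore tends to $0$ and the right side tends to $b^{(p)}(v)$, a contradiction.

Hence $b(z)=Bz+b_0$, and the mean of $\mu_t^y$ is $M_t(y)=e^{tB}y+\int_0^te^{sB}b_0\,ds$. The mean of $\mu_1^y$ is also $(T*\gamma)(y)$. By injectivity, $T=M_1$, which is an affine bijection.

\emph{Step 3: the diffusion matrix is constant.}
By \eqref{eq:forward}, the covariance $\Gamma_t$ of $\mu_t^y$ solves $\dot\Gamma_t=B\Gamma_t+\Gamma_tB^\top+\mu_t^y(a)$ with $\Gamma_0=I$. By Step~2, $\Gamma_1=e^Be^{B^\top}+I$. Therefore
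\begin{equation}\label{eq:cov}
\int_0^1e^{(1-s)B}\mu_s^y(a)\,e^{(1-s)B^\top}ds=I\qquad\text{for all }y\in\R^d.
\end{equation}
The polynomial $\tr a$ is nonnegative and has degree at most two. Its quadratic part $\tau$ is therefore nonnegative, and $\tr a$ is convex. Taking the trace in \eqref{eq:cov} and using Jensen's inequality, we obtain $\int_0^1\tr a(M_s(y))\,ds\le C$ for all $y$. Replacing $y$ by $Ry$ and letting $R\to\infty$ gives $\int_0^1\tau(e^{sB}y)\,ds=0$, so $\tau=0$. Then $\tr a$ is affine and nonnegative, hence constant. Since $a\succeq0$, its entries are bounded polynomials, and so they are constant.

\emph{Step 4: identification of the semigroup.}
Let $\bar P_t$ be the OU semigroup with parameters $B,b_0,a$. The identity $T=M_1$ and \eqref{eq:cov} show that $\bar P_1=P_1$. The operator $\cL$ does not increase the degree of a polynomial. Thus the moments of $\mu_t^y$ and of $\mu_0^y\bar P_t$ solve the same finite linear systems of differential equations, with the same initial values. A Gaussian law is determined by its moments, so $\mu_t^y=\mu_0^y\bar P_t$ for $t\le1$. Consequently,
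\[
P_tP_1=P_1P_t=P_1\bar P_t=\bar P_tP_1 .
\]
The map $\mu\mapsto\mu P_1$ is injective on probability measures, since it is a pushforward by the bijection $T$ followed by convolution with $\gamma$. Hence $P_t=\bar P_t$ for $t\le1$, and the semigroup property extends this to all $t$. \qed

\subsection{Helper Lemmas}

\begin{lemma}\label{lem:circles}
For every entire function $\phi$ on $\mathbb C$ and every $\zeta\in\mathbb C$,
\[
|\phi(\zeta)|^2\le\max_{[-1,1]}|\phi|\cdot\max_{|\zeta'|\le(2|\zeta|+1)^2}|\phi(\zeta')|.
\]
\end{lemma}

\begin{proof}
Write $\zeta=(w_0+1/w_0)/2$ with $1\le|w_0|\le2|\zeta|+1$. Apply Hadamard's three circles theorem to $w\mapsto\phi((w+1/w)/2)$, with radii $1$, $|w_0|$ and $|w_0|^2$.
\end{proof}

The next lemma interpolates at perfect squares, a known device that is used, for example, by \citet{spalek2008}.

\begin{lemma}\label{lem:extrap}
If all $n$-th differences of the sequence $h_0,\dots,h_{n^2}$ are at most $\varepsilon$ in absolute value, then
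\[
|h_{n^2}|\le2\sum_{j=1}^n|h_{n^2-j^2}|+(2n+1)n^{2n}\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the polynomial of degree less than $n$ with $\pi(j)=h_j$ for $0\le j<n$. Summing the $n$-th differences $n$ times gives $|h_j-\pi(j)|\le\binom jn\varepsilon\le n^{2n}\varepsilon$ for $j\le n^2$. By Lagrange's formula, $\pi(n^2)=\sum_{j=1}^nw_j\,\pi(n^2-j^2)$, where
\[
|w_j|=\prod_{\substack{1\le r\le n\\ r\ne j}}\frac{r^2}{|r^2-j^2|}=\frac{2(n!)^2}{(n-j)!\,(n+j)!}\le2 .
\]
Combining the two estimates proves the claim.
\end{proof}

\begin{lemma}\label{lem:levy}
Let $Z$ be a L\'evy process, and let $\sigma$ be measurable with $\|\sigma(x)\|\le C\br{x}$. Every Markov solution of $dX_t=\sigma(X_{t-})\,dZ_t$ satisfies \eqref{eq:M} with $\alpha=1/2$.
\end{lemma}

\begin{proof}
It suffices to consider $t\le1$. Removing the jumps of size greater than one from $Z$ leaves a process $Z'$ that is a linear drift plus a square-integrable L\'evy martingale. Start from $X_0=x$, and let $\tau$ be the first time at which $|X_s-x|\ge\br{x}$. Then $I_t=\int_0^{t\wedge\tau}\sigma(X_{s-})\,dZ'_s$ satisfies $\E|I_t|^2\le C\br{x}^2t$. Outside an event of probability at most $Ct$, we have $Z=Z'$ on $[0,t]$, and then $\min\{\br{x},|X_t-x|\}\le|I_t|$.
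\end{proof}

\section{Exact Models of SGD}

\subsection{Proof of Theorem~\ref{thm:class}}
The map $T(x)=x-\eta\nabla f(x)$ is Lipschitz, and its range has nonempty interior by the inverse function theorem. Theorem~\ref{thm:main} with $S=\eta^2\Sigma$ proves the first statement.

Now let $\nabla^2f=A$ be constant. An OU process with parameters $B,b_0,a$ is exact if and only if
\begin{equation}\label{eq:match}
e^{\eta B}=I-\eta A,\qquad\int_0^\eta e^{tB}b_0\,dt=-\eta\nabla f(0),\qquad\int_0^\eta e^{tB}ae^{tB^\top}dt=\eta^2\Sigma .
\end{equation}
If $\eta\lambda_d<1$, then $B=U\diag(\beta_i/\eta)U^\top$ solves the first equation. For this $B$, the other two become
\[
\varphi(\beta_i)[U^\top b_0]_i=-[U^\top\nabla f(0)]_i,\qquad\varphi(\beta_i+\beta_j)[U^\top aU]_{ij}=\eta[U^\top\Sigma U]_{ij}.
\]
As $\varphi>0$, they determine $b_0$ and $a$ uniquely. Since $\beta_i/\eta=-\lambda_i/\varphi(\beta_i)$, the resulting coefficients are those of \eqref{eq:hasme}. This proves the second statement.

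For the third, an exact model is an OU process, so it satisfies \eqref{eq:match}. The matrix $B$ commutes with $e^{\eta B}$, and hence with $A$. If $A$ has distinct eigenvalues, $U^\top BU$ is a real diagonal matrix. It follows that $1-\eta\lambda_i>0$ for all $i$ and that $B$ is the matrix above. Therefore $\cD=a\succeq0$ and the model is \ha. \qed

\subsection{Proof of Proposition~\ref{prop:state}}
Put $T(x)=x-\eta\nabla f(x)$, $S(x)=\eta^2\Sigma(x)$ and $\cL v=\frac12\tr(a\nabla^2v)+b\cdot\nabla v$. For bounded $v\in C^2$, we have $(P_tv-v)/t\to\cL v$ pointwise. This follows from It\^o's formula stopped at the exit from a unit ball, since the probability of exit by time $t$ is $O(t^2)$. For $v\in C_c^\infty$, the convergence is also bounded.

Let $u\in C_c^\infty$. Then $P_\eta u$ is bounded and $C^2$, and differentiating $P_tP_\eta u=P_\eta P_tu$ at $t=0$ gives $\cL P_\eta u=P_\eta\cL u$. The Gaussian density and its first two derivatives in $x$ have Gaussian tails, locally uniformly in $x$. By a cutoff argument, the identity therefore extends to $u(z)=e^{p\cdot z}$ with $p\in\R^d$.

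For this $u$, we have $P_\eta u=e^\Psi$ with $\Psi=p\cdot T+\frac12p^\top Sp$. Dividing the identity by $e^\Psi$ gives
\[
\cL\Psi(x)+\tfrac12\nabla\Psi(x)^\top a(x)\nabla\Psi(x)=\E\big[p\cdot b(Z)+\tfrac12p^\top a(Z)p\big],\qquad Z\sim\cN\big(T(x)+S(x)p,\,S(x)\big).
\]
Fix $x$. The right side is $O(|p|^2)$ as $|p|\to\infty$. The left side is a polynomial in $p$ with quartic part $\frac18w^\top a(x)w$, where $w=\nabla_x(p^\top S(x)p)$. This part must vanish. Since $a(x)\succ0$, we get $w=0$ for all $p$ and $x$, so $S$ is constant. The last claim follows from Lemma~\ref{lem:levy} and Theorem~\ref{thm:class}. \qed

\section{Existence Threshold}

\subsection{Proof of Theorem~\ref{thm:threshold}}
Put $\widetilde\Sigma=U^\top\Sigma U$ and
\[
K_{ij}=\frac{\sqrt{\varphi(2\beta_i)\varphi(2\beta_j)}}{\varphi(\beta_i+\beta_j)}.
\]
Then $K_{ii}=1$ and $K_{1d}=1/\rho$. By \eqref{eq:hasme}, $\cD$ is congruent to $K\odot\widetilde\Sigma$. The main step is the bound
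\begin{equation}\label{eq:schur}
\|K\odot Z\|\le\|Z\|/\rho\qquad\text{for every }Z\in\R^{d\times d}.
\end{equation}

To prove it, let $\psi=\log\varphi$, which is convex by H\"older's inequality. Let $G_{ij}=\log K_{ij}$. For $\beta_j\le\beta_i$,
\begin{equation}\label{eq:logK}
G_{ij}=\tfrac12\psi(2\beta_i)+\tfrac12\psi(2\beta_j)-\psi(\beta_i+\beta_j)=\iint_{\beta_j<s<t<\beta_i}\psi''(s+t)\,ds\,dt .
\end{equation}
Let $\Pi_s^-$ and $\Pi_t^+$ be the coordinate projections onto the indices with $\beta_i<s$ and $\beta_i>t$, respectively. Comparing entries, we get
\[
G\odot Z=\iint_{\beta_d<s<t<\beta_1}\psi''(s+t)\,\big(\Pi_s^-Z\Pi_t^++\Pi_t^+Z\Pi_s^-\big)\,ds\,dt .
\]
For $s<t$, the two projections have orthogonal ranges. The matrix in parentheses is thus block anti-diagonal, and its norm is at most $\|Z\|$. Since $\psi''\ge0$, we obtain $\|G\odot Z\|\le G_{1d}\|Z\|$. The map $Z\mapsto K\odot Z$ is the exponential of the linear map $Z\mapsto G\odot Z$, so its norm is at most $e^{G_{1d}}=1/\rho$. This is \eqref{eq:schur}.

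For sufficiency, scale $\Sigma$ so that its eigenvalues lie in $[1,\kappa]$. Then $\widetilde\Sigma=\frac{\kappa+1}2I+Z$ with $\|Z\|\le\frac{\kappa-1}2$, and
\[
K\odot\widetilde\Sigma=\frac{\kappa+1}2I+K\odot Z\succeq\Big(\frac{\kappa+1}2-\frac{\kappa-1}{2\rho}\Big)I .
\]
The right side is positive semi-definite under \eqref{eq:threshold}, and positive definite if the inequality is strict.

For necessity, take $\widetilde\Sigma=\frac{\kappa+1}2I+\frac{\kappa-1}2(e_1e_d^\top+e_de_1^\top)$, which has condition number $\kappa$. The vector $e_1-e_d$ is an eigenvector of $K\odot\widetilde\Sigma$ with eigenvalue $\frac{\kappa+1}2-\frac{\kappa-1}{2\rho}$. This is negative when \eqref{eq:threshold} fails. \qed

\subsection{Proof of Corollary~\ref{cor:step}}
If $d=1$ or $\kappa=1$, then $U^\top\cD U$ is diagonal with positive entries. Assume that $d\ge2$ and $\kappa>1$. The product formula $\varphi(s)=e^{s/2}\prod_{j\ge1}\big(1+s^2/(4\pi^2j^2)\big)$ gives
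\[
\psi''(s)=\sum_{j\ge1}\frac{2(4\pi^2j^2-s^2)}{(4\pi^2j^2+s^2)^2}\le\psi''(0)=\frac1{12}.
\]
The hypothesis implies $\beta_1-\beta_d\le2\operatorname{artanh}(\eta\|\nabla^2f(x)\|)\le2\sqrt{12/\kappa}$. By \eqref{eq:logK},
\[
\log\frac1\rho\le\frac{(\beta_1-\beta_d)^2}{24}\le\frac2\kappa<\log\frac{\kappa+1}{\kappa-1},
\]
so \eqref{eq:threshold} holds strictly.

For optimality, let $c>12$, and take $\lambda_d=-\lambda_1$ with $\eta\lambda_d=\tanh\sqrt{c/\kappa}$. Then $\beta_1-\beta_d=2\sqrt{c/\kappa}$, and $\beta_1,\beta_d\to0$ as $\kappa\to\infty$. By \eqref{eq:logK}, $\log(1/\rho)\sim c/(6\kappa)$, whereas $\log\frac{\kappa+1}{\kappa-1}\sim2/\kappa$. Hence \eqref{eq:threshold} fails for large $\kappa$. \qed

\end{document}
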